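\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bEM}{\hat{\bm{\beta}}_{\mathrm{EM}}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\Sxx}{\bm{\Sigma}_{\mathbf{xx}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\title{A short proof of asymptotic normality for linear regression under latent group heterogeneity}
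\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The intercept and the noise level of a regression often shift between unobserved groups. For this setting, Li and Yang introduced the Expectation-Maximization with Moving Block (EMMB) method and derived the asymptotic normality of its coefficient estimator from the multivariate Lyapunov theorem. We give a short proof that uses no central limit theorem. Given the covariates, the estimator is exactly normal, and a single truncation inequality shows that its rescaled covariance converges. The argument needs two moments of the covariates instead of three, and it gives convergence in total variation. Consistency of the coefficient estimator and of the estimated intercept bounds follows.

\medskip
\noindent\textbf{Keywords:} Linear regression, Heterogeneity, Conditional normality, Total variation.
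\end{abstract}

\section{Introduction}

When the intercept of a linear model jumps at unknown positions, the slope can still be estimated by cutting the sample into short windows and giving each window its own intercept. The number of fitted intercepts is then proportional to the sample size, and none of them is estimated consistently. The error variance may jump as well. Inference on the slope therefore requires a normal approximation that holds whatever the pattern of jumps.

For identically distributed errors, approximations of this kind are well established. \citet{fan2005} show that fitting one intercept for every $n_0$ observations inflates the asymptotic variance by the factor $n_0/(n_0-1)$. \citet{cui2014} obtain the same factor for window-centered least squares in partially linear models. Classical regression asymptotics proceeds by checking Lindeberg's condition; see, for example, \citet{freedman2007}.

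The closest work is that of \citet{li2026a}, who allow both the intercept and the variance of the normal errors to depend on a latent group. They propose the Expectation-Maximization with Moving Block (EMMB) method. Their main result, Theorem~3 in their paper, is the asymptotic normality of its coefficient estimator $\bEM$ for a fixed window size, and they prove it by verifying Lyapunov's condition for a sum of window scores. A sequel \citep{li2026b} treats generalized linear models. It assumes a common dispersion parameter and a growing window size, so it does not cover this theorem.

We prove the theorem by conditioning on the covariates. As in the classical normal linear model, $\bEM$ is then normal at every sample size, and only its covariance has to be studied. That covariance is built from two weighted averages of the same i.i.d.\ matrices, and both averages tend to the same mean. Li and Yang note that the individual window scores are conditionally normal, and use this to bound third moments. Applied to the estimator itself, the same fact makes both the moment bound and the central limit theorem unnecessary.

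Section~\ref{sec:2} recalls the model and the estimators. Section~\ref{sec:3} states the results and compares the proofs, and Section~\ref{sec:4} concludes. All proofs are given in full in the Appendix. Assumptions and theorems carry the same numbers as in \citet{li2026a}, but no result of that paper is used.

\section{Methodology}\label{sec:2}

\subsection{Model setup}

The data are independent pairs $(\bx_i,y_i)\in\mathbb{R}^p\times\mathbb{R}$ with
\[
y_i=\bx_i^{\top}\bbeta+\nu_i+\varepsilon_i,\qquad 1\le i\le n,
\]
or $\by=\bX\bbeta+\bm{\nu}+\bm{\varepsilon}$ in matrix form. The latent groups enter as follows.

\begin{assumption}\label{a:1}
The indices $1,\ldots,n$ split into $k$ consecutive groups of sizes $n_1,\ldots,n_k$. In group $g$, the intercept $\nu_i$ is a constant $c_g$ and $\varepsilon_i\sim\N(0,\sigma_g^2)$, where $0<\underline{\sigma}\le\sigma_g\le\overline{\sigma}<\infty$.
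\end{assumption}

The bounds $\underline{\sigma}$ and $\overline{\sigma}$ are fixed. The unknown quantities $k$, $n_g$, $c_g$ and $\sigma_g$ may all change with $n$.

\subsection{The EMMB approach}

Choose a window size $n_0\ge2$ dividing $n$. Put $T=n/n_0$, and let $I_j=\{(j-1)n_0+1,\ldots,jn_0\}$ for $1\le j\le T$. Let $\bH$ be the orthogonal projection on $\mathbb{R}^n$ that replaces each coordinate by the average over its window. In this notation, the two steps of \citet{li2026a} are as follows.

\medskip
\noindent\textbf{Step 1. The EM iteration.} Starting from any $\bbeta^{(0)}$, alternate between
\begin{equation}\label{eq:em}
\bm{\nu}^{(s+1)}=\bH(\by-\bX\bbeta^{(s)})
\qquad\text{and}\qquad
\bX^{\top}\bX\bbeta^{(s+1)}=\bX^{\top}(\by-\bm{\nu}^{(s+1)}).
\end{equation}
The estimator $\bEM$ is the limit of $\bbeta^{(s)}$.

\medskip
\noindent\textbf{Step 2. The moving blocks.} For a block length $w$ with $n_0<w\le n$, and for $1\le l\le n-w+1$, set
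\[
a_l=\frac1w\sum_{i=l}^{l+w-1}(y_i-\bx_i^{\top}\bEM),\qquad
\hat{\underline{\mu}}=\min_l a_l,\qquad
\hat{\overline{\mu}}=\max_l a_l .
\]

Write $\bar{\bx}_j$ for the mean of the covariates in window $j$, and define
\[
\bS_j=\sum_{i\in I_j}(\bx_i-\bar{\bx}_j)(\bx_i-\bar{\bx}_j)^{\top},\qquad
\bS=\sum_{j=1}^{T}\bS_j,\qquad
\mathcal{E}_n=\{\bS\text{ is invertible}\}.
\]
Outside $\mathcal{E}_n$, Step~1 does not determine a unique estimate, and $\bEM$ may be given any measurable value. Li and Yang assume that $\bS$ is invertible. For the limit theorems we do not need to, since $P(\mathcal{E}_n)\to1$ comes out of the proof.

\section{Theory}\label{sec:3}

\subsection{Theoretical properties of \texorpdfstring{$\bEM$}{the EM estimator}}

We begin with a fixed sample size. Two further conditions are needed.

\begin{assumption}\label{a:2}
Every group size $n_g$ is a multiple of $n_0$.
\end{assumption}

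\begin{assumption}\label{a:3}
For every $i$, the error $\varepsilon_i$ is independent of $\bx_i$.
\end{assumption}

By Assumption~\ref{a:2}, no window contains a change point. Hence $\bH\bm{\nu}=\bm{\nu}$, and the errors in window $j$ share one variance $\tau_j^2\in[\underline{\sigma}^2,\overline{\sigma}^2]$. Since the observations are independent, Assumption~\ref{a:3} makes $\bm{\varepsilon}$ a vector of independent normal variables that is independent of $\bX$. The first lemma gives the exact conditional law of the estimator.

\begin{lemma}\label{lem:law}
Suppose that Assumptions \ref{a:1}--\ref{a:3} hold. On $\mathcal{E}_n$, the iteration \eqref{eq:em} converges from every starting point, and
\[
\bEM\mid\bX\ \sim\ \N\Bigl(\bbeta,\ \bS^{-1}\Bigl(\sum_{j=1}^{T}\tau_j^2\bS_j\Bigr)\bS^{-1}\Bigr).
\]
\end{lemma}

Unbiasedness can be read off from the mean of this law.

\begin{theorem}[Unbiasedness]\label{thm:1}
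Suppose that Assumptions \ref{a:1}--\ref{a:3} hold and $P(\mathcal{E}_n)=1$. Then $\E[\bEM]=\bbeta$ whenever this expectation exists.
\end{theorem}

\begin{remark}
Existence of the expectation is implicit in \citet{li2026a} and is not automatic. Take $k=1$, $n=4$ and $n_0=p=2$, with standard normal covariates and errors. Then $\bS$ is Wishart with two degrees of freedom, so $1/(\bS^{-1})_{11}\sim\chi_1^2$. By Lemma~\ref{lem:law}, the first coordinate of $\bEM-\bbeta$ is Cauchy.
\end{remark}

We now let $n$ grow. The next assumption is weaker than its counterpart in \citet{li2026a}, which asks for $\E[\|\bx_1\|^3]<\infty$.

\begin{assumption}\label{a:4}
The covariates are i.i.d.\ from a fixed law with $\E[\|\bx_1\|^2]<\infty$, and $\Sxx=\mathrm{Var}(\bx_1)$ is positive definite.
\end{assumption}

\begin{assumption}\label{a:5}
The window size $n_0$ does not depend on $n$.
\end{assumption}

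The only limit law we need is the weak law for weighted averages, which goes back to \citet{jamison1965} and \citet{pruitt1966}. We include its usual truncation proof, which takes one inequality.

\begin{lemma}\label{lem:avg}
Let $U_1,U_2,\ldots$ be i.i.d.\ integrable random variables. For each $T$, let $q_1,\ldots,q_T\ge0$ be nonrandom weights, possibly depending on $T$, with sum $1$. If $\max_j q_j\to0$, then $\sum_{j=1}^{T} q_jU_j\xrightarrow{P}\E[U_1]$.
\end{lemma}

The two lemmas yield consistency and the main theorem together. We write $\mathcal{L}(\cdot)$ for the law of a random vector, and $\dTV(Q,Q')=\sup_D|Q(D)-Q'(D)|$, where $D$ ranges over Borel sets.

\begin{theorem}[Consistency]\label{thm:2}
If Assumptions \ref{a:1}--\ref{a:5} hold, then $\bEM-\bbeta=O_p(n^{-1/2})$. In particular, $\bEM\xrightarrow{P}\bbeta$.
\end{theorem}

\begin{theorem}[Asymptotic normality]\label{thm:3}
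Suppose that Assumptions \ref{a:1}--\ref{a:5} hold, and put
\[
\tilde{\sigma}_T^2=\frac1T\sum_{j=1}^{T}\tau_j^2,\qquad
\bV=\frac{n_0}{n_0-1}\,\Sxx^{-1}.
\]
Then, as $n\to\infty$,
\begin{equation}\label{eq:main}
\dTV\Bigl(\mathcal{L}\bigl(\sqrt n(\bEM-\bbeta)\bigr),\ \N(\mathbf{0},\tilde{\sigma}_T^2\bV)\Bigr)\longrightarrow0 .
\end{equation}
In particular, $\sqrt n(\bEM-\bbeta)/\tilde{\sigma}_T\xrightarrow{d}\N(\mathbf{0},\bV)$.
\end{theorem}

\begin{remark}
\citet{li2026a} write the conclusion as $\sqrt n(\bEM-\bbeta)\xrightarrow{d}\N(\mathbf{0},\tilde{\sigma}_T^2\bV)$, with a right-hand side that depends on $T$. Statement \eqref{eq:main} makes this precise without requiring $\tilde{\sigma}_T$ to converge. If $\tilde{\sigma}_T\to\sigma$, it gives the fixed limit $\N(\mathbf{0},\sigma^2\bV)$.
\end{remark}

\subsection{Theoretical properties of \texorpdfstring{$\hat{\underline{\mu}}$ and $\hat{\overline{\mu}}$}{the intercept bounds}}

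The targets of Step~2 are the extreme moving averages of the true intercepts.

\begin{definition}[$w$-robust bounds, after \citealp{li2026a}]
For $1\le l\le n-w+1$, let $\mu_l=w^{-1}\sum_{i=l}^{l+w-1}\nu_i$. Set $\underline{\mu}_w=\min_l\mu_l$ and $\overline{\mu}_w=\max_l\mu_l$.
\end{definition}

We keep the lower bound of Li and Yang on the block length. Their condition $w=o(n)$ is not needed.

\begin{assumption}\label{a:6}
The block length satisfies $w/\log n\to\infty$.
\end{assumption}

\begin{theorem}[Consistency of the bounds]\label{thm:4}
If Assumptions \ref{a:1}--\ref{a:6} hold, then
\[
\hat{\overline{\mu}}-\overline{\mu}_w\xrightarrow{P}0
\qquad\text{and}\qquad
\hat{\underline{\mu}}-\underline{\mu}_w\xrightarrow{P}0 .
\]
\end{theorem}

\begin{remark}
The proof in \citet{li2026a} uses the claim that $M_n=\max_l w^{-1}\sum_{i=l}^{l+w-1}\|\bx_i\|$ is $O_p(1)$. This can fail under their assumptions. Take $p=1$, $P(x_1>t)=t^{-4}$ for $t\ge1$, and $w=\lceil(\log n)^2\rceil$. Then $P(\max_i x_i\le n^{1/5})=(1-n^{-4/5})^n\to0$, so with probability tending to one, $M_n\ge n^{1/5}/w\to\infty$. Our proof avoids the claim by using the rate in Theorem~\ref{thm:2}.
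\end{remark}

\subsection{Comparison with existing proofs}

After deriving the closed form, the original proof of Theorem~\ref{thm:3} applies a law of large numbers to the $\bS_j$. It then turns to the scores $\sum_{i\in I_j}(\bx_i-\bar{\bx}_j)\varepsilon_i$. It computes their covariances, bounds the smallest eigenvalue of the total covariance from below, bounds their third moments, and invokes the multivariate Lyapunov theorem. Consistency is proved separately, by a second law of large numbers. One could remove the third moments by using Lindeberg's theorem, as in the classical treatment, but the proof would still rest on both a law of large numbers and a central limit theorem for triangular arrays.

The present proof stops after the law of large numbers for the $\bS_j$, which it uses with two sets of weights. The analysis of the scores disappears, and no characteristic function or Taylor expansion takes its place. Even with Lemma~\ref{lem:avg} proved from scratch, the probabilistic tools are only the normality of linear images of normal vectors, the Cauchy--Schwarz and Markov inequalities, continuous mapping, and dominated convergence.

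\section{Conclusion}\label{sec:4}

In the model of Li and Yang, the EMMB coefficient estimator is conditionally normal, and its limit theory reduces to the convergence of weighted averages. This gives their asymptotic normality theorem under a weaker moment condition and in a stronger mode of convergence, together with both consistency theorems.

The argument depends on the normal errors in Assumption~\ref{a:1}, which are part of the original theorem. For other error laws, the covariance calculation remains valid, but a central limit theorem would again be needed.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:law}]
The algebra is that of partitioned regression \citep{frisch1933} and of the Gauss--Seidel iteration. Let $\bZ=(\bI-\bH)\bX$, whose rows are the $(\bx_i-\bar{\bx}_j)^{\top}$ with $i\in I_j$. Then $\bZ^{\top}\bX=\bZ^{\top}\bZ=\bS$ and $\bZ^{\top}\bm{\nu}=\mathbf{0}$. On $\mathcal{E}_n$, therefore,
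\[
\mathbf{b}:=\bS^{-1}\bZ^{\top}\by=\bbeta+\bS^{-1}\bZ^{\top}\bm{\varepsilon}.
\]
Given $\bX$, the vector $\bZ^{\top}\bm{\varepsilon}$ is centered normal with covariance $\bZ^{\top}\mathrm{Var}(\bm{\varepsilon})\bZ=\sum_j\tau_j^2\bS_j$. So $\mathbf{b}$ has the stated law.

To see that $\bEM=\mathbf{b}$, put $\bG=\bX^{\top}\bX=\bS+\bX^{\top}\bH\bX$. Then \eqref{eq:em} reads $\bG\bbeta^{(s+1)}=\bS\mathbf{b}+(\bG-\bS)\bbeta^{(s)}$, that is,
\[
\bbeta^{(s+1)}-\mathbf{b}=(\bI-\bG^{-1}\bS)(\bbeta^{(s)}-\mathbf{b}).
\]
Since $\mathbf{0}\prec\bS\preceq\bG$, the eigenvalues of $\bI-\bG^{-1}\bS$ lie in $[0,1)$, and $\bbeta^{(s)}\to\mathbf{b}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
By Lemma~\ref{lem:law}, $\E[\bEM\mid\bX]=\bbeta$ almost surely. Take expectations.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
For $K>0$, split $U_j$ into $U_j\mathbf{1}_{\{|U_j|\le K\}}$ and $U_j\mathbf{1}_{\{|U_j|>K\}}$. The weighted sum of the first parts has variance at most $K^2\sum_jq_j^2\le K^2\max_jq_j$. Hence
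\[
\E\Bigl|\sum_{j=1}^{T} q_jU_j-\E[U_1]\Bigr|
\le K\sqrt{\max_j q_j}+2\,\E\bigl[|U_1|\mathbf{1}_{\{|U_1|>K\}}\bigr].
\]
Let $T\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:2} and \ref{thm:3}]
Let $\bm{\xi}_n=\sqrt n(\bEM-\bbeta)/\tilde{\sigma}_T$. By Lemma~\ref{lem:law}, on $\mathcal{E}_n$ the law of $\bm{\xi}_n$ given $\bX$ is $\N(\mathbf{0},\bC_n)$, where
\[
\bC_n=n_0\,\bA_n^{-1}\bB_n\bA_n^{-1},\qquad
\bA_n=\sum_{j=1}^{T}\frac1T\,\bS_j,\qquad
\bB_n=\sum_{j=1}^{T}\frac{\tau_j^2}{T\tilde{\sigma}_T^2}\,\bS_j .
\]
The $\bS_j$ are i.i.d.\ with mean $(n_0-1)\Sxx$, since $\bS_j/(n_0-1)$ is the usual unbiased sample covariance. In both sums, the weights add up to $1$ and are at most $\overline{\sigma}^2/(T\underline{\sigma}^2)$. By Lemma~\ref{lem:avg}, applied to each entry, $\bA_n$ and $\bB_n$ both tend in probability to the invertible matrix $(n_0-1)\Sxx$. Thus
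\[
P(\mathcal{E}_n)\to1\qquad\text{and}\qquad\bC_n\xrightarrow{P}\bV .
\]

Let $h(\bC)=\dTV(\N(\mathbf{0},\bC),\N(\mathbf{0},\bV))\in[0,1]$. As $\bC\to\bV$, the normal densities satisfy $\phi_{\bC}\to\phi_{\bV}$ pointwise, so $h(\bC)=\int(\phi_{\bV}-\phi_{\bC})^{+}\to0$ by dominated convergence (the argument of \citealp{scheffe1947}). Averaging over $\bX$ and using bounded convergence, we get
\[
\dTV\bigl(\mathcal{L}(\bm{\xi}_n),\N(\mathbf{0},\bV)\bigr)
\le P(\mathcal{E}_n^{c})+\E\bigl[h(\bC_n)\mathbf{1}_{\mathcal{E}_n}\bigr]\longrightarrow0 .
\]
This is \eqref{eq:main}, because rescaling both laws by $\tilde{\sigma}_T$ leaves $\dTV$ unchanged. Finally, $\bm{\xi}_n=O_p(1)$ and $\tilde{\sigma}_T\le\overline{\sigma}$, which gives Theorem~\ref{thm:2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:4}]
Let $e_l=w^{-1}\sum_{i=l}^{l+w-1}\varepsilon_i$. Both $|\hat{\overline{\mu}}-\overline{\mu}_w|$ and $|\hat{\underline{\mu}}-\underline{\mu}_w|$ are at most
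\begin{equation}\label{eq:bounds}
\max_l|a_l-\mu_l|\le\|\bEM-\bbeta\|\max_{i\le n}\|\bx_i\|+\max_l|e_l| .
\end{equation}
For every $t>0$,
\[
P\Bigl(\max_{i\le n}\|\bx_i\|>t\sqrt n\Bigr)\le nP(\|\bx_1\|>t\sqrt n)
\le t^{-2}\,\E\bigl[\|\bx_1\|^2\mathbf{1}_{\{\|\bx_1\|>t\sqrt n\}}\bigr]\to0 .
\]
By Theorem~\ref{thm:2}, the first term on the right of \eqref{eq:bounds} is therefore $O_p(n^{-1/2})\,o_p(n^{1/2})=o_p(1)$. Each $e_l$ is centered normal with variance at most $\overline{\sigma}^2/w$. As in \citet{li2026a}, the normal tail bound and Assumption~\ref{a:6} give
\[
P\Bigl(\max_l|e_l|>t\Bigr)\le2n\exp\Bigl(-\frac{wt^2}{2\overline{\sigma}^2}\Bigr)\to0 ,
\]
so the second term is $o_p(1)$ as well.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Cui et~al.(2014)]{cui2014}
X.~Cui, Y.~Lu and H.~Peng.
Estimation of partially linear regression model under partial consistency property.
arXiv:1401.2163, 2014.

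\bibitem[Fan et~al.(2005)]{fan2005}
J.~Fan, H.~Peng and T.~Huang.
Semilinear high-dimensional model for normalization of microarray data: a theoretical analysis and partial consistency.
\emph{Journal of the American Statistical Association}, 100:781--796, 2005.

\bibitem[Freedman(2007)]{freedman2007}
D.~A. Freedman.
Notes on regression asymptotics.
University of California, Berkeley, 2007.
\url{https://www.stat.berkeley.edu/~census/Ftest.pdf}.

\bibitem[Frisch and Waugh(1933)]{frisch1933}
R.~Frisch and F.~V. Waugh.
Partial time regressions as compared with individual trends.
\emph{Econometrica}, 1:387--401, 1933.

\bibitem[Jamison et~al.(1965)]{jamison1965}
B.~Jamison, S.~Orey and W.~Pruitt.
Convergence of weighted averages of independent random variables.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 4:40--44, 1965.

\bibitem[Li and Yang(2026a)]{li2026a}
X.~Li and S.~Yang.
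Robust linear regression under latent group heterogeneity.
arXiv:2604.24534, 2026a.

\bibitem[Li and Yang(2026b)]{li2026b}
X.~Li and S.~Yang.
Generalized linear models under distribution uncertainty.
arXiv:2611.14911, 2026b.

\bibitem[Pruitt(1966)]{pruitt1966}
W.~E. Pruitt.
Summability of independent random variables.
\emph{Journal of Mathematics and Mechanics}, 15:769--776, 1966.

\bibitem[Scheff\'e(1947)]{scheffe1947}
H.~Scheff\'e.
A useful convergence theorem for probability distributions.
\emph{The Annals of Mathematical Statistics}, 18:434--438, 1947.

\end{thebibliography}

\end{document}
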